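# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR MONOTONE MEAN ESTIMATION WITH FUNCTIONAL/LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen, Gao, Fu and Zhu (2019) estimate an increasing mean function by smoothly rearranging a weighted local linear fit. Their main theorem gives a normal limit for the estimated inverse at an interior point of positive slope, for sparse through ultra-dense designs. We derive the limit law under weaker assumptions by a short, self-contained argument. A single lemma, proved by dominated convergence from pointwise second moments, yields the stochastic expansion, the bias, and the limit law of the monotone estimator itself. No uniform convergence rate and no derivative of either kernel is needed. The published statement requires two corrections, and we show by example that neither can be avoided. The centering must retain a nonrandom remainder of smaller order than the squared regression bandwidth, and standardizing by the asymptotic variance requires a nondegeneracy condition. Under that condition, we determine exactly when the remainder can be deleted. It can be deleted for the bandwidths prescribed for all three types of design.

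*Key words and phrases:* Asymptotic normality, dominated convergence, local linear smoothing, monotone rearrangement, sparse and dense functional/longitudinal data, weighting schemes.

## 1. Introduction

Mean trajectories in longitudinal studies are often known to be monotone. The decline of gray matter volume in old age is one example, and it led Chen, Gao, Fu and Zhu (2019), hereafter CGFZ, to propose a monotone estimator for repeated measurements. Our question is how little machinery is needed to find the limit law of that estimator.

Suppose that subject $i$ is observed at $n_i$ random times $s_{ij}\in[0,1]$ with density $f$, and that

$$y_{ij}=m(s_{ij})+\eta_i(s_{ij})+\sigma(s_{ij})\varepsilon_{ij},\qquad j=1,\dots,n_i;\ i=1,\dots,n. \tag{1.1}$$

The mean $m$ is strictly increasing, the subject effects $\eta_i$ are centered processes with covariance function $\gamma$, and the errors $\varepsilon_{ij}$ are standardized. The numbers $n_i$ are nonrandom and may depend on $n$.

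Without a shape constraint, local linear estimation in model (1.1) is well understood. Li and Hsing (2010) obtained uniform rates, and Zhang and Wang (2016) proved asymptotic normality for general weights and sampling frequencies.

There is also a substantial literature on making a smoother monotone. Mammen (1991) combined smoothing with isotonization. Dette, Neumeyer and Pilz (2006) introduced the smoothed rearrangement used here. They analyzed it by a Taylor expansion, whose linear term involves two successive kernel smoothings and whose remainder involves derivatives of a kernel. CGFZ extended their theorem to (1.1), deriving it from Lemmas 1 and 5 of a separate supplement. We have not seen that supplement and use nothing from it.

More general tools treat the initial estimator as a process. The delta method of Chernozhukov, Fernández-Val and Galichon (2010) requires a functional central limit theorem. Anevski and Fougères (2019) require weak convergence of a localized process, and Westling, van der Laan and Carone (2020) use stochastic equicontinuity to study isotonic projections. Uniform expansions are given by Volgushev (2013) for the unsmoothed rearrangement and by Luo and Wu (2023) for the smoothed one.

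We show that, for the pointwise limit law under the bandwidth conditions of CGFZ, pointwise information suffices. First, we linearize the smoothed rearrangement by a change of variable and dominated convergence. The local linear fit then enters only through its normal equations, one variance identity, and Lyapunov's theorem. Second, we reuse the same lemma to obtain the bias and the limit law of the monotone estimator, whose proof CGFZ omit. Third, we show that their Theorem 1 is false as printed, and we repair it. A nonrandom bias remainder must be kept, and a degenerate variance must be excluded before standardizing. When the variance is nondegenerate, our result gives the printed statement in every case in which that statement is true.

Section 2.1 defines the estimator, and Section 2.2 states the results. Section 3 gives the two counterexamples, and Section 4 is a brief discussion. The assumptions are listed in the Appendix, where we check that those of CGFZ imply them. The lemmas and proofs follow in the Supplementary Material, which is included below.

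## 2. Estimation Procedure and Theory

### 2.1. Monotone mean function estimation

Let $K_r$ and $K_d$ be symmetric kernels on $[-1,1]$, with bandwidths $h$ and $b$, respectively. These are $h_r$ and $h_d$ in CGFZ. Take nonrandom weights $\omega_i$ with $\sum_i n_i\omega_i=1$. The local linear estimator is $\widehat m(s)=\widehat\beta_0$, where $\widehat\beta=(\widehat\beta_0,\widehat\beta_1)^T$ minimizes

$$\frac1h\sum_{i=1}^n\omega_i\sum_{j=1}^{n_i}(y_{ij}-\beta_0-\beta_1u_{ij})^2K_r(u_{ij}),\qquad u_{ij}=\frac{s_{ij}-s}{h}. \tag{2.1}$$

Any measurable convention may be used when there is no unique minimizer. Let $\beta=(\beta_0,\beta_1)^T$ minimize the expectation of (2.1). We call the nonrandom function $\mu(s)=\beta_0$ the population fit.

Put $G(x)=\int_{-\infty}^xK_d(u)\,du$. For a grid size $N$ and a function $g$ on $[0,1]$, define

$$F_g(y)=\frac1N\sum_{k=1}^N G\left(\frac{y-g(k/N)}{b}\right). \tag{2.2}$$

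This is a continuous distribution function of $y$. The estimators of $m^{-1}$ and $m$ are

$$\widehat m_I^{-1}(y)=F_{\widehat m}(y),\qquad \widehat m_I(s)=\inf\{y:F_{\widehat m}(y)\ge s\}.$$

### 2.2. Theoretical results

Throughout, we fix $s_0\in(0,1)$ with $c=\dot m(s_0)>0$, and set $t=m(s_0)$. Dots denote derivatives. Write $\kappa_2(K)=\frac12\int u^2K(u)\,du$ and $\theta=\kappa_2(K_r)\ddot m(s_0)$. Define

$$A_n=\frac1h\sum_{i=1}^n n_i\omega_i^2,\qquad B_n=\sum_{i=1}^n n_i(n_i-1)\omega_i^2,\qquad v=(A_n+B_n)^{1/2},$$

and let $\Gamma(t)=\Gamma_0^AA_n+\Gamma_0^BB_n$, where

$$\Gamma_0^A=\frac{\gamma(s_0,s_0)+\sigma^2(s_0)}{c^2f(s_0)}\int K_r^2(u)\,du,\qquad \Gamma_0^B=\frac{\gamma(s_0,s_0)}{c^2}.$$

Theorem 1 of CGFZ asserts that

$$\Gamma(t)^{-1/2}\left\{\widehat m_I^{-1}(t)-m^{-1}(t)+\frac{h^2\theta}{c}\right\}\xrightarrow{d}N(0,1). \tag{2.3}$$

Like CGFZ, we assume that $B_n/A_n\to C_0\in[0,\infty]$. Then

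$$\frac{\Gamma(t)}{v^2}\to\tau^2=\frac{\Gamma_0^A+C_0\Gamma_0^B}{1+C_0},$$

with $\tau^2=\Gamma_0^B$ if $C_0=\infty$. We call the variance *nondegenerate* if $\tau^2>0$. This holds whenever $\gamma(s_0,s_0)>0$, and also when $\sigma(s_0)\ne0$ and $C_0<\infty$.

**Theorem 1.** *Let Assumptions (A)–(C) of the Appendix hold, and let $s_0\in(0,1)$ satisfy $\dot m(s_0)>0$. Then the nonrandom number $d_n=F_\mu(t)-m^{-1}(t)+h^2\theta/c$ is $o(h^2)$, and*

$$v^{-1}\left\{\widehat m_I^{-1}(t)-m^{-1}(t)+\frac{h^2\theta}{c}-d_n\right\}\xrightarrow{d}N(0,\tau^2). \tag{2.4}$$

*If $\tau^2>0$, replacing $v$ by $\Gamma(t)^{1/2}$ in (2.4) gives the limit $N(0,1)$, and (2.3) holds if and only if $d_n=o(v)$.*

The two usual weighting schemes are OBS, with $\omega_i=1/(n\bar n)$, and SUBJ, with $\omega_i=1/(nn_i)$. Here $\bar n$ is the arithmetic mean of the $n_i$. Let $\bar n_H$ be their harmonic mean, and let $\bar n_{S_2}=n^{-1}\sum_in_i^2$.

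**Corollary 1.** *In the setting of Theorem 1, suppose that $h^2=O(v)$. Then $d_n$ can be deleted from (2.4), and (2.3) holds if $\tau^2>0$. Under OBS, the condition $h^2=O(v)$ is met in each of the three cases considered by CGFZ:*

*Case 1 (Sparse data): $h\asymp(n\bar n)^{-1/5}$.*

*Case 2 (Dense data): $\bar n\asymp n^{1/4}$ and $h\bar n_{S_2}/\bar n\to C_1\in(0,\infty)$.*

*Case 3 (Ultra-dense data): $hn^{1/4}\to0$.*

*The same is true under SUBJ, with $\bar n_H$ in place of both $\bar n$ and $\bar n_{S_2}/\bar n$.*

The next result concerns the monotone estimator itself and corresponds to Theorem 2 of CGFZ.

**Theorem 2.** *In the setting of Theorem 1, there are nonrandom numbers $d_n^*=o(h^2)$ such that*

$$v^{-1}\left\{\widehat m_I(s_0)-m(s_0)-h^2\theta-d_n^*\right\}\xrightarrow{d}N(0,c^2\tau^2).$$

*If $h^2=O(v)$, then $d_n^*$ can be deleted.*

**Remark 1.** The idea of the proof is as follows. Because $b=o(h)$, the error $\widehat m-\mu$ is essentially one random constant within distance $O(b)$ of $s_0$. A grid point at a larger distance $b|x|$ affects (2.2) only if its error is at least of order $b|x|$. By Markov's inequality, this has probability $O(v^2b^{-2}x^{-2})$. Since $x^{-2}$ is integrable at infinity, we can integrate these probabilities and never need to bound the largest error.

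## 3. Counterexamples

Both examples satisfy every hypothesis of Theorem 1 of CGFZ, whose rate conditions are reproduced in the Appendix. In both, $f=\sigma=1$, the errors are standard normal, $s_0=1/2$, and $N=n$. Both kernels are $\frac34(1-u^2)_+$, so that $\kappa_2=1/10$. The variables $\zeta_i$ are independent and uniform on $[-1,1]$. The examples are not used in the proofs of the theorems.

**Example 1 (The remainder is needed).** Take

$$m(s)=s+s^2,\quad \eta_i(s)=\zeta_i,\quad n_i=1,\quad \omega_i=1/n,\quad h=n^{-1/6},\quad b=n^{-1/5}.$$

Then $v=n^{-5/12}$, $C_0=0$, and $\tau^2>0$. Substitution verifies (A.1)–(A.3).

The population fit equals $m+h^2/5$ on $[h,1-h]$, and it is within $O(h^2)$ of $m$ elsewhere. For large $n$, grid points outside $[h,1-h]$ therefore have the same value of $G$, either $0$ or $1$, in $F_\mu(t)$ and in $F_m(t-h^2/5)$. Hence these two quantities are equal. The first two derivatives of $m^{-1}$ at $t$ are $1/2$ and $-1/4$, so (S.8) below gives

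$$F_\mu(t)=\frac12-\frac{h^2}{10}-\frac{b^2}{40}+o(b^2).$$

Thus $d_n/v\sim-n^{1/60}/40$. By Theorem 1, the left side of (2.3) tends to $-\infty$ in probability.

**Example 2 (Nondegeneracy is needed).** For an integer $J\ge n$, take

$$m(s)=s,\quad \eta_i(s)=\zeta_i(s-\tfrac12)^2,\quad n_i=J,\quad \omega_i=\frac1{nJ},\quad h=n^{-1/4},\quad b=n^{-1/3}.$$

However $J$ is chosen, $v^2\sim1/n$, $C_0=\infty$, and (A.1)–(A.3) hold. Here $\Gamma(t)=\Gamma_0^A/(nJh)$ is positive, but $\tau=0$.

Fix a large $n$ and let $J\to\infty$. By the law of large numbers, $\widehat m_I^{-1}(t)\to F_{m+\bar\zeta q}(t)$ almost surely, where $\bar\zeta=n^{-1}\sum_i\zeta_i$ and $q$ is the population fit of $(s-\frac12)^2$. As in Example 1, $q(s)=(s-\frac12)^2+h^2/5$ on $[h,1-h]$, and $q$ is positive on all of $[0,1]$.

Every summand of $F_{m+zq}(t)$ is thus nonincreasing in $z$. The summand for the grid point nearest $1/2$ is strictly decreasing on $[-1,1]$, because its argument is $O\{(N^{-1}+h^2)/b\}$. Consequently, the limit has a continuous distribution function. Since $\Gamma(t)\to0$ as $J\to\infty$, we can choose $J=J_n$ so that

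$$\sup_{a\in\mathbb R}P\{|\widehat m_I^{-1}(t)-a|\le\Gamma(t)^{1/2}\}<1/n.$$

For this design, (2.3) fails with every nonrandom centering.

## 4. Discussion

The proof separates the rearrangement from the data. Lemma 1 does not refer to model (1.1), and the dependence within subjects enters only through moment calculations for an ordinary kernel average. As a result, the kernels need only be continuous on their support, $f$, $\sigma$ and $\gamma$ need only be continuous, and fourth moments suffice. The logarithmic conditions and the bound on the weights in CGFZ are not needed.

We do use their conditions $h^2=o(b)$, $b=o(h)$ and $\dot m(s_0)>0$. Flat targets behave differently; see Dette, Kroll and Volgushev (2026). When $\tau=0$, (2.4) says only that the centered estimator is $o_p(v)$, and we do not determine its law on a finer scale.

## Appendix

### Assumptions

**(A) Kernel functions.** $K_r$ and $K_d$ are symmetric probability densities that vanish outside $[-1,1]$. Their restrictions to $[-1,1]$ are continuous, so jumps at $\pm1$ are allowed.

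**(B) Time points and true functions.**

(B1) The $s_{ij}$ are i.i.d., with a density $f$ that is continuous and positive on $[0,1]$.

(B2) $m$ is strictly increasing and twice continuously differentiable on $[0,1]$. The functions $\sigma$ and $\gamma$ are continuous.

(B3) The $\eta_i$ are i.i.d. and centered, with $\sup_sE\eta_i^4(s)<\infty$. The $\varepsilon_{ij}$ are i.i.d., with mean zero, variance one, and a finite fourth moment. The families $\{s_{ij}\}$, $\{\eta_i\}$ and $\{\varepsilon_{ij}\}$ are independent.

**(C) Bandwidths and weights.**

(C1) $h\to0$, $b=o(h)$, $h^2+v=o(b)$, and $Nh^2\to\infty$.

(C2) $\sum_i\omega_i^4(n_i^4+n_i^3/h+n_i^2/h^2+n_i/h^3)=o(v^4)$.

(C3) $B_n/A_n\to C_0\in[0,\infty]$.

### Comparison with the assumptions of CGFZ

CGFZ assume (C3), together with versions of (A) and (B) that require second derivatives and fifth moments. Because $\max(A_n,B_n)\asymp v^2$, their remaining conditions are equivalent to

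$$h\to0,\quad \frac bh\to0,\quad \frac{h^2}{b}\to0,\quad \frac{v^2\log^2n}{h^2b}\to0,\quad Nbh^2\to\infty, \tag{A.1}$$

$$\sum_i\omega_i^4\left(n_i^4+\frac{n_i^3}{b}+\frac{n_i^2}{b^2}+\frac{n_i}{b^3}\right)=o(v^4), \tag{A.2}$$

$$\frac{h^6}{v^2}\to0,\quad \frac{b^2v^2}{h^8}\to\infty,\quad nh^2v^2\left(\frac n{\log n}\right)^{3/5}\to\infty,\quad n\max_in_i\omega_i=O(1). \tag{A.3}$$

Condition (A.1) gives $v^2=o(h^2b)=o(b^2)$, and hence (C1). Condition (A.2) gives (C2), since $b\le h$ eventually. We do not use (A.3).

## Supplementary Material

Below, $n$ is large, and $C$ denotes a constant that does not depend on $n$, $s$, $x$ or $\psi$. We write $x\wedge y=\min(x,y)$.

### S1. Lemmas

The first lemma identifies the derivative of $g\mapsto F_g(t)$. That derivative is known from Dette, Neumeyer and Pilz (2006) and Chernozhukov, Fernández-Val and Galichon (2010). The latter also combine pointwise convergence with uniform integrability for integrated functionals, and local rescaling is used by Anevski and Fougères (2019). The point here is that the hypotheses involve only one argument of the random perturbation at a time.

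**Lemma 1.** *Assume (A), (B2) and (C1). Let $g$, $D$, $Z$ and $r$ depend on $n$. Suppose that $g$ is a nonrandom function with $\sup|g-m|=o(b)$, and that $r>0$ is nonrandom with $r=o(b)$. Suppose that the random function $D$ and the random variable $Z$ satisfy*

$$EZ^2+\sup_{s\in[0,1]}E\{D(s)^2\wedge1\}=O(r^2), \tag{S.1}$$

$$D(s_n)=Z+o_p(r)\quad\text{for every nonrandom sequence } s_n=s_0+O(b). \tag{S.2}$$

*Then $F_{g+D}(t)=F_g(t)-Z/c+o_p(r)$.*

*Proof.* For $x$ with $s_0+bx\in(0,1]$, put

$$s_n(x)=\frac{\lceil N(s_0+bx)\rceil}{N},\qquad a_n(x)=\frac{t-g(s_n(x))}{b},\qquad D_x=D(s_n(x)),$$

$$\Delta_n(x)=\frac br\left\{G\left(a_n(x)-\frac{D_x}{b}\right)-G(a_n(x))\right\}.$$

Set $\Delta_n(x)=0$ for all other $x$. Writing (2.2) as the integral of a step function gives the exact identity

$$\frac{F_{g+D}(t)-F_g(t)}{r}=\int\Delta_n(x)\,dx.$$

Since $m$ is Lipschitz and $Nb\to\infty$, we have, uniformly in $x$,

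$$a_n(x)=\frac{m(s_0)-m(s_0+bx)}{b}+o(1). \tag{S.3}$$

*Domination.* The function $G$ is bounded and Lipschitz, so $|\Delta_n(x)|\le C(|D_x|\wedge1)/r$. By (S.1), $E\Delta_n(x)^2\le C$.

The quotient $\{m(s)-m(s_0)\}/(s-s_0)$ extends to a positive continuous function on $[0,1]$. It is therefore at least $2\delta$ for some $\delta\in(0,1]$. For $|x|\ge2/\delta$, (S.3) gives $|a_n(x)|\ge2\delta|x|-1\ge\delta|x|+1$. As $G$ is constant on each side of $[-1,1]$, we then have $\Delta_n(x)=0$ unless $|D_x|\ge\delta b|x|$. Only $b|x|\le1$ matters, so Markov's inequality and (S.1) yield

$$E|\Delta_n(x)|\le\frac br\cdot\frac{Cr^2}{(\delta bx)^2}\le\frac C{x^2}.$$

Hence $E|\Delta_n(x)|\le C/(1+x^2)$ for all $x$.

*Pointwise limit.* Fix $x$ with $|cx|\ne1$. Then $G$ is continuously differentiable near $-cx$. By (S.1)–(S.3), $a_n(x)\to-cx$ and $D_x/b=O_p(r/b)=o_p(1)$. The mean value theorem gives

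$$\Delta_n(x)=-\{K_d(cx)+o_p(1)\}\frac{D_x}{r}=-K_d(cx)\frac Zr+o_p(1).$$

Thus $\Delta_n(x)+K_d(cx)Z/r$ tends to zero in probability. Being bounded in $L^2$, it also tends to zero in $L^1$.

By dominated convergence, $\int E|\Delta_n(x)+K_d(cx)Z/r|\,dx\to0$. Since $\int K_d(cx)\,dx=1/c$, the lemma follows. $\square$

The second lemma collects pointwise facts about the local linear fit. The calculations are of a standard kind (Fan and Gijbels (1996); Zhang and Wang (2016)), and we give them in full. Put $e_{ij}=y_{ij}-m(s_{ij})$, $k_{ij}=h^{-1}K_r\{(s_{ij}-s_0)/h\}$, and

$$Z_n=\frac1{f(s_0)}\sum_{i=1}^n\omega_i\sum_{j=1}^{n_i}k_{ij}e_{ij}.$$

**Lemma 2.** *Under Assumptions (A)–(C), the following hold.*

(a) *$\sup|\mu-m|=O(h^2)$, and $\mu(s_n)-m(s_n)=h^2\theta+o(h^2)$ whenever $s_n\to s_0$.*

(b) *Conditions (S.1) and (S.2) hold for $D=\widehat m-\mu$, $Z=Z_n$ and $r=v$.*

(c) *$Z_n/v\xrightarrow{d}N(0,c^2\tau^2)$.*

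*Proof.* For $s\in[0,1]$ and a bounded measurable $\psi$ supported in $[-2,2]$, let

$$V_s(\psi)=\frac1h\sum_{i,j}\omega_i\psi(u_{ij}),\qquad W_s(\psi)=\frac1h\sum_{i,j}\omega_i\psi(u_{ij})e_{ij},$$

with $u_{ij}$ as in (2.1). Write $s_u=s+hu$, and restrict all integrals to arguments in $[0,1]$. Then $EV_s(\psi)=\int\psi(u)f(s_u)\,du$ and $EW_s(\psi)=0$. Separating equal from distinct indices within each subject gives

$$\begin{aligned}EW_s(\psi)^2={}&A_n\int\psi^2(u)\{\gamma(s_u,s_u)+\sigma^2(s_u)\}f(s_u)\,du\\&+B_n\iint\psi(u)\psi(w)\gamma(s_u,s_w)f(s_u)f(s_w)\,du\,dw.\end{aligned} \tag{S.4}$$

Together with the independence of the $s_{ij}$, this shows that

$$\operatorname{var}V_s(\psi)+EW_s(\psi)^2\le Cv^2\|\psi\|_2^2. \tag{S.5}$$

(a) Put $z(u)=(1,u)^T$, $m_s(u)=m(s_u)$, $\widehat M=V_s(K_rzz^T)$, and $M=E\widehat M$. For $h\le1/2$, the range of integration in $M$ contains $[0,1]$ or $[-1,0]$. By (A) and (B1), the eigenvalues of $M$ are therefore at least some $\lambda>0$ that does not depend on $s$ or $n$.

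The population normal equation is $M\beta=EV_s(K_rzm_s)$. Inserting the Taylor expansion of $m_s$ gives, uniformly in $s$,

$$\beta=\begin{pmatrix}m(s)\\h\dot m(s)\end{pmatrix}+\frac{h^2\ddot m(s)}2M^{-1}\int K_r(u)z(u)u^2f(s_u)\,du+o(h^2). \tag{S.6}$$

If $s=s_n\to s_0$, then $M\to M_0=f(s_0)\operatorname{diag}\{1,2\kappa_2(K_r)\}$. Both claims follow from the first coordinate of (S.6).

(b) Let $\rho=m_s-z^T\beta$. Then $EV_s(K_rz\rho)=0$, and (S.6) shows that $\rho=O(h^2)$ uniformly for $|u|\le1$ and $s,s_u\in[0,1]$. When $\widehat M$ is positive definite, the sample normal equation reads

$$\widehat M(\widehat\beta-\beta)=W_s(K_rz)+V_s(K_rz\rho). \tag{S.7}$$

By (S.5), the terms on the right have second moments $O(v^2)$ and $O(h^4v^2)$, and $E\|\widehat M-M\|^2=O(v^2)$, all uniformly in $s$. Hence

$$E[\{\widehat m(s)-\mu(s)\}^2\wedge1]\le P\left(\|\widehat M-M\|>\frac\lambda2\right)+\frac4{\lambda^2}Cv^2=O(v^2).$$

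Since $Z_n=W_{s_0}(K_r)/f(s_0)$, (S.5) also gives $EZ_n^2=O(v^2)$. This proves (S.1).

Now let $s=s_n=s_0+O(b)$. Then $\widehat M\to M_0$ in probability, and (S.7) gives

$$\widehat m(s_n)-\mu(s_n)=\frac{W_{s_n}(K_r)}{f(s_0)}+o_p(v).$$

Moreover, $W_{s_n}(K_r)-W_{s_0}(K_r)=W_{s_0}\{K_r(\cdot-\delta_n)-K_r\}$, where $\delta_n=(s_n-s_0)/h\to0$. By (S.5) and the continuity of translation in $L^2$, this difference is $o_p(v)$. This proves (S.2).

(c) By (S.4) and continuity, $EZ_n^2=c^2\Gamma(t)+o(v^2)$, so $EZ_n^2/v^2\to c^2\tau^2$. This settles the case $\tau=0$.

Suppose that $\tau^2>0$. Given the time points, the $e_{ij}$ have bounded fourth moments. The conditional Minkowski inequality gives the first bound in

$$E\Big(\sum_jk_{ij}e_{ij}\Big)^4\le CE\Big(\sum_jk_{ij}\Big)^4\le C\sum_{\ell=1}^4n_i^\ell h^{\ell-4}.$$

The second holds because $Ek_{ij}^p\le Ch^{1-p}$ for $1\le p\le4$, so that a product with $\ell$ distinct indices has expectation at most $Ch^{\ell-4}$. By (C2), the fourth moments of the $n$ independent, centered summands of $Z_n/v$ add up to $o(1)$. Lyapunov's central limit theorem completes the proof. $\square$

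### S2. Proofs of the main results

*Proof of Theorem 1.* By Lemma 2(a) and (b), Lemma 1 applies to $(g,D,Z,r)=(\mu,\widehat m-\mu,Z_n,v)$. Thus

$$\widehat m_I^{-1}(t)-F_\mu(t)=-Z_n/c+o_p(v),$$

and Lemma 2(c) gives (2.4).

By Lemma 2(a), Lemma 1 also applies to the nonrandom quadruple $(m,\mu-m,h^2\theta,h^2)$. Thus $F_\mu(t)=F_m(t)-h^2\theta/c+o(h^2)$. For $y\to t$, counting grid points and using the symmetry of $K_d$ give

$$\begin{aligned}F_m(y)&=\int K_d(u)\,\frac{\#\{k:m(k/N)\le y-bu\}}{N}\,du\\&=\int K_d(u)\,m^{-1}(y-bu)\,du+O(N^{-1})\\&=m^{-1}(y)+b^2\kappa_2(K_d)(m^{-1})''(t)+o(b^2)+O(N^{-1}).\end{aligned} \tag{S.8}$$

The $b^2$ term is the smoothing bias found by Dette, Neumeyer and Pilz (2006). By (C1), $F_m(t)=s_0+o(h^2)$, and so $d_n=o(h^2)$.

Finally, let $\tau^2>0$, so that $\Gamma(t)\sim\tau^2v^2$. By (2.4), the left side of (2.3) is an asymptotically standard normal variable plus the constant $d_n/\Gamma(t)^{1/2}$. It has the limit $N(0,1)$ exactly when this constant tends to zero. $\square$

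*Proof of Corollary 1.* If $h^2=O(v)$, then $d_n=o(v)$. In Case 1, $v^2\ge A_n=1/(n\bar nh)\asymp h^4$. In Cases 2 and 3, $h=O(n^{-1/4})$, where for Case 2 we use $\bar n_{S_2}\ge\bar n^2$. Also, $v^2\ge\sum_i(n_i\omega_i)^2\ge1/n$ by the Cauchy–Schwarz inequality, so again $h^4=O(v^2)$. Under SUBJ, $A_n=1/(n\bar n_Hh)$, and the same reasoning applies. $\square$

*Proof of Theorem 2.* We use the identity $F_g(t+a)=F_{g-a}(t)$ and the usual relation between a distribution function and its quantiles. Let $\alpha_n=\inf\{a:F_\mu(t+a)\ge s_0\}$. By continuity, $F_\mu(t+\alpha_n)=s_0$.

For fixed $x$, apply Lemma 1 to $(m,\mu-m-xh^2,(\theta-x)h^2,h^2)$. With (S.8), this gives

$$F_\mu(t+xh^2)=s_0+(x-\theta)h^2/c+o(h^2).$$

Taking $x$ on either side of $\theta$ shows that $d_n^*=\alpha_n-h^2\theta$ is $o(h^2)$.

In particular, $\alpha_n=o(b)$, so Lemma 1 applies to $(\mu-\alpha_n,\widehat m-\mu-xv,Z_n-xv,v)$. It gives

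$$F_{\widehat m}(t+\alpha_n+xv)=s_0+(xv-Z_n)/c+o_p(v).$$

Since $\widehat m_I(s_0)\le y$ if and only if $F_{\widehat m}(y)\ge s_0$, we obtain

$$P\{\widehat m_I(s_0)-t-\alpha_n\le xv\}=P\{Z_n/v+o_p(1)\le x\}.$$

By Lemma 2(c), the right side converges to the distribution function of $N(0,c^2\tau^2)$ at each of its continuity points. $\square$
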